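\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\br}{\mathbb{R}}

\title{A Short Proof of Global Acceleration\\ for Monotone Equation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Jordan introduced an accelerated rescaled gradient system for a monotone equation $F(x)=0$. They proved that it has a unique global solution, that the residue $\|F(x)\|$ decays along it as $O(t^{-p/2})$, and that two discretizations without line search attain the rate $O(k^{-p/2})$. We give short, self-contained proofs of all of these results under the original hypotheses.

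The existing continuous-time proof rests on a theory of closed-loop control, which constructs a feedback law, solves the system locally, and bounds the growth of the feedback in order to continue the solution. We replace that theory by one lemma: the system is an ordinary differential equation with a \emph{globally} Lipschitz vector field, and an Euler step of size $h$ multiplies the norm of this field by a factor in $[1-h,1]$. In discrete time, one triangle inequality shows that both methods satisfy the relative-error condition of Solodov and Svaiter. Both rates then follow from a single telescoping sum, with smaller constants and without a regret bound.
\end{abstract}

\section{Introduction}
Let $\HCal$ be a real Hilbert space. An operator $F:\HCal\to\HCal$ is \emph{monotone} if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\HCal$. The monotone equation (ME) problem asks for a point $x^\star$ with
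\begin{equation}\label{prob:main}
F(x^\star)=0.
\end{equation}
The optimality conditions of smooth convex minimization and of smooth convex-concave games have this form. The residue $\|F(x)\|$ is the most direct measure of the quality of a candidate $x$.

Monteiro and Svaiter~\cite{MS} showed that second-order information improves the global rate for such problems. Methods of every order $p$ that need no line search were later found in~\cite{ABJS,Perseus}. To explain this acceleration, Lin and Jordan~\cite{LJ} proposed, for each integer $p\ge1$, the \emph{accelerated rescaled gradient system}
\begin{equation}\label{sys:main}
\dot s=-\frac{F(x)}{\|F(x)\|^{1-1/p}},\qquad v=x_0+s,\qquad x-v+\frac{F(x)}{\|F(x)\|^{1-1/p}}=0,\qquad s(0)=0.
\end{equation}
They proved that it is well posed and that its residue is $O(t^{-p/2})$. They also proved the rate $O(k^{-p/2})$ for a $p$th-order and a first-order discretization. Our aim is to simplify the proofs, and we keep the standing assumption of~\cite{LJ}:
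\begin{quote}\centering
\emph{$F$ is continuous and monotone, $x^\star$ is a zero of $F$, and $F(x_0)\ne0$.}
\end{quote}

\paragraph{Our Contributions.}
\begin{enumerate}
\item We write Eq.~\eqref{sys:main} as $\dot v=-G(v)$ and derive two properties of $G$ from one monotonicity inequality (Lemma~\ref{lem:field}). Global existence and uniqueness (Theorem~\ref{thm:existence}) and the rate $O(t^{-p/2})$ (Theorem~\ref{thm:rate}) follow in a few lines, and convergence of trajectories follows as usual (Theorem~\ref{thm:limit}). These are Theorems~2.2, 2.6 and~2.4 of~\cite{LJ}. The proof has no feedback law, no continuation argument and no separate case $p=1$. An auxiliary lower bound in~\cite[Theorem~2.2]{LJ} is misstated, and we prove its sharp form (Remark~\ref{rem:correction}).
\item We obtain the rate $O(k^{-p/2})$ for both algorithms (Theorems~\ref{thm:high} and~\ref{thm:first}) and the local rate of their restarted versions (Theorem~\ref{thm:local}) from one short lemma. These are Theorems~3.3--3.5 of~\cite{LJ}, for the same algorithms and all step sizes allowed there. The lemma rests on a classical distance inequality~\cite{SS}, which we reprove. Our contribution in this part is the observation that the explicit step sizes of~\cite{LJ} already meet the hypothesis of that inequality.
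\end{enumerate}

\paragraph{Additional Related Works.}
The continuous-time results of~\cite{LJ} are deduced from the closed-loop theory of~\cite{LJ23}, which extends work of Attouch, Marques Alves and Svaiter~\cite{AMS} for $p=2$. We compare it with our proof in Section~\ref{sec:discussion}. Vyas and Bullins~\cite{VB} studied Eq.~\eqref{sys:main} under a weak Minty condition. They take the trajectory as given and, for $p\ge2$, bound the smallest residue up to time $t$.

The map $I-G$ is a high-order resolvent; see Laude and Patrinos~\cite{LP}, who trace such maps to Luque. The case $h=1$ of Lemma~\ref{lem:field}(ii) appears in Gao and Geng~\cite[Lemma~3.2]{GG}. For high-order proximal maps of convex functions on $\br^d$, a Lipschitz estimate like Lemma~\ref{lem:field}(i) appears in Kabgani, Zamani and Ahookhosh~\cite{KZA}. The property of the power map behind our proof of (i) is familiar from the $p$-Laplacian and is known as $\delta$-monotonicity~\cite{Kovalev}. We are not aware of an earlier use of these estimates for Eq.~\eqref{sys:main} or its closed-loop form.

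In discrete time, the proofs in~\cite{LJ} first bound the regret $\sum_k\lambda_k\langle F(x_k),x_k-x\rangle$, separately for each algorithm. The proof in~\cite{VB} similarly starts from the mirror-prox bound of~\cite{ABJS}. Nesterov~\cite{Nesterov} argues with distances, as we do, but for a different step size that is defined by a separating hyperplane. The closest argument to ours is the analysis of the hybrid proximal extragradient (HPE) method~\cite{SS} and its large-step versions~\cite{MS,LJ23}, where the step size is found by a search. Anchored methods now attain the better complexity $\epsilon^{-2/(3p-1)}$, up to logarithmic factors at most~\cite{JY,ZWZ,ZCP}. Those results concern other algorithms.

\paragraph{Organization.}
Section~\ref{sec:system} treats the continuous-time system. Section~\ref{sec:algorithm} recalls the algorithms and states their rates, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:conclusions} concludes.

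\paragraph{Notation.}
We set $R=\|x_0-x^\star\|$ and $\varphi(u)=\|u\|^{p-1}u$. The map $\varphi$ is a bijection of $\HCal$ with $\|\varphi(u)\|=\|u\|^p$. Its inverse is the rescaling $y\mapsto y/\|y\|^{1-1/p}$, which is read as $0$ at $y=0$. We write $D^mF$ for the $m$th derivative of $F$, with $D^0F=F$, and measure it in the operator norm.

\section{Continuous-Time Rescaled Gradient Systems}\label{sec:system}
Besides the Cauchy--Lipschitz theorem, we use the Browder--Minty theorem~\cite{Browder,Minty}: a continuous monotone map $T:\HCal\to\HCal$ has a zero if $\langle T(u),u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$.

\subsection{Reformulation via a Lipschitz vector field}
Put $g=v-x$. Then Eq.~\eqref{sys:main} says exactly that $\dot v=-g$, $v(0)=x_0$ and
\begin{equation}\label{eq:field}
F(v-g)=\varphi(g).
\end{equation}

\begin{lemma}\label{lem:field}
For each $v\in\HCal$, Eq.~\eqref{eq:field} has exactly one solution $g=G(v)$. For all $v,v'\in\HCal$ and $h\in[0,1]$,
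\begin{enumerate}
\item[(i)] $\|G(v)-G(v')\|\le p\|v-v'\|$;
\item[(ii)] $(1-h)\|G(v)\|\le\|G(v-hG(v))\|\le\|G(v)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D\varphi(u)=\|u\|^{p-1}(I+(p-1)P_u)$, where $P_u$ is the orthogonal projection onto the span of $u$. Averaging over the segment between two distinct points $g,g'$ gives
\[
\varphi(g)-\varphi(g')=M(g-g'),\qquad mI\preceq M\preceq pmI,
\]
where $M$ is self-adjoint and $m>0$ is the average of $\|u\|^{p-1}$. In particular, $\varphi$ is monotone. Hence $T(g)=\varphi(g)-F(v-g)$ is continuous and monotone, and $\langle T(g),g\rangle\ge\|g\|^{p+1}-\|F(v)\|\|g\|$. By the Browder--Minty theorem, Eq.~\eqref{eq:field} has a solution.

If $(v,g)$ and $(v',g')$ both satisfy Eq.~\eqref{eq:field}, monotonicity of $F$ reads
\begin{equation}\label{eq:mono}
\langle\varphi(g)-\varphi(g'),\,(v-v')-(g-g')\rangle\ge0.
\end{equation}
For $g\ne g'$ this yields
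\[
m\|g-g'\|^2\le\langle M(g-g'),g-g'\rangle\le\langle M(g-g'),v-v'\rangle\le pm\|g-g'\|\|v-v'\|,
\]
which proves uniqueness and (i).

For (ii), take $v'=v-hg$ in Eq.~\eqref{eq:mono} and put $r=\|g\|$, $q=\|g'\|$. Expanding, and applying Cauchy--Schwarz to the two cross terms, we get
\begin{align*}
0\le\langle\varphi(g)-\varphi(g'),\,g'-(1-h)g\rangle
&\le r^pq-(1-h)r^{p+1}-q^{p+1}+(1-h)q^pr\\
&=(r^p-q^p)\bigl(q-(1-h)r\bigr).
\end{align*}
The last product is negative unless $(1-h)r\le q\le r$.
\end{proof}

\subsection{Main results}
We begin with well-posedness.

\begin{theorem}\label{thm:existence}
The system in Eq.~\eqref{sys:main} has a unique solution $(x,v,s)$ on $[0,\infty)$. The functions $v$ and $s$ are continuously differentiable, and $x$ is locally Lipschitz. The residue $\|F(x(t))\|$ is nonincreasing, and
\[
\|F(x(t))\|\ge\|F(x(0))\|e^{-pt}>0\qquad\text{for all }t\ge0.
\]
\end{theorem}

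\begin{proof}
The system is equivalent to $\dot v=-G(v)$, $v(0)=x_0$, with $x=v-G(v)$ and $s=v-x_0$. Since $G$ is globally Lipschitz, the Cauchy--Lipschitz theorem gives existence, uniqueness and the stated regularity.

The real function $r(t)=\|G(v(t))\|=\|F(x(t))\|^{1/p}$ is locally Lipschitz. Since $v(t+h)=v(t)-hG(v(t))+o(h)$, the two parts of Lemma~\ref{lem:field} give
\[
(1-h)r(t)+o(h)\le r(t+h)\le r(t)+o(h)\qquad\text{as }h\downarrow0.
\]
Thus $-r\le\dot r\le0$ almost everywhere, so $r$ is nonincreasing and $r(t)\ge r(0)e^{-t}$. Finally, $r(0)>0$, because $G(x_0)=0$ would force $F(x_0)=0$.
\end{proof}

\begin{remark}\label{rem:correction}
Two details of~\cite{LJ} need correction. First, that paper also imposes $x(0)=x_0$, which together with $s(0)=0$ would force $F(x_0)=0$. The consistent condition is $v(0)=x_0$, which is the one used in its closed-loop reformulation.

Second, the lower bound is printed there as $\|F(x_0)\|e^{-pt/(p-1)}$ for $p\ge2$. Take $F(x)=x$ on $\br$ and $x_0>0$. Then $x=r^p$ and $v=r+r^p$, so $x(0)<x_0$ and the printed bound fails at $t=0$. Moreover, $\dot v=-r$ shows that $\log r+\frac{p}{p-1}r^{p-1}+t$ is constant, so $F(x(t))=\Theta(e^{-pt})$. The exponent in Theorem~\ref{thm:existence} is therefore the best possible. It agrees with~\cite[Theorem~2.6]{LJ23}.
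\end{remark}

The global rate is now immediate.

\begin{theorem}\label{thm:rate}
The solution of Eq.~\eqref{sys:main} satisfies $\|F(x(t))\|\le\bigl(R^2/(2t)\bigr)^{p/2}$ for all $t>0$.
\end{theorem}

\begin{proof}
Let $z$ be any zero of $F$. The vector $g=v-x$ is a positive multiple of $F(x)$, so $\langle g,x-z\rangle\ge0$ by monotonicity. Hence
\begin{equation}\label{eq:fejer}
-\frac12\frac{d}{dt}\|v-z\|^2=\langle g,v-z\rangle\ge\|g\|^2=r^2.
\end{equation}
Take $z=x^\star$ and integrate. Since $r$ is nonincreasing, $t\,r(t)^2\le\int_0^tr^2\le R^2/2$.
\end{proof}

For completeness we add the convergence of trajectories, where the argument is the standard one (cf.~\cite{AMS,LJ23}). It uses Opial's lemma~\cite{Opial}: if $S\subseteq\HCal$ is nonempty, $\|v(t)-z\|$ converges for each $z\in S$, and every weak limit of a sequence $v(t_n)$ with $t_n\to\infty$ lies in $S$, then $v(t)$ converges weakly to a point of $S$.

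\begin{theorem}\label{thm:limit}
As $t\to\infty$, $x(t)$ and $v(t)$ converge weakly to the same zero of $F$. The convergence is strong if either
\begin{enumerate}
\item[(a)] $F=\nabla f$ for a convex, differentiable and inf-compact function $f$; or
\item[(b)] the zero set of $F$ has nonempty interior.
\end{enumerate}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:fejer}, the distance from $v(t)$ to each zero is nonincreasing. By Theorem~\ref{thm:rate}, $F(x)\to0$ and $v-x\to0$. If $v(t_n)\rightharpoonup\bar x$ with $t_n\to\infty$, then for every $u\in\HCal$,
\[
\langle F(u),u-\bar x\rangle=\lim_{n\to\infty}\langle F(u)-F(x(t_n)),u-x(t_n)\rangle\ge0.
\]
Take $u=\bar x-\epsilon F(\bar x)$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $F(\bar x)=0$, so Opial's lemma applies.

In case (a), $f(x(t))\le f(x^\star)+\langle F(x(t)),x(t)-x^\star\rangle$ is bounded above. The bounded trajectory $x(\cdot)$ thus lies in a sublevel set and is relatively compact, so it converges strongly. In case (b), suppose that the closed ball of radius $\rho>0$ about $z$ consists of zeros. Eq.~\eqref{eq:fejer} at the zero $z+\rho g/\|g\|$ gives $\rho\|\dot v\|\le\langle g,v-z\rangle=-\frac12\frac{d}{dt}\|v-z\|^2$. Hence $v(\cdot)$ has finite length and converges strongly.
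\end{proof}

\subsection{Discussion}\label{sec:discussion}
The earlier proof writes the system as $\dot v=(I+\lambda F)^{-1}v-v$ with the feedback law $\lambda\|\dot v\|^{p-1}=1$. For $p\ge2$ it has four stages in~\cite{LJ23}.
\begin{enumerate}
\item The feedback equation is solved for $\lambda$ (Lemmas~2.1 and~2.2, Proposition~2.3).
\item The dependence of $\lambda$ on $v$, and of the resolvent on $\lambda$, is estimated. This makes the field locally Lipschitz away from the zeros of $F$ and gives a local solution (Lemma~2.5, Theorem~2.4).
\item The bounds $0\le\dot\lambda\le(p-1)\lambda$ are proved along the trajectory (Lemmas~2.9 and~2.10).
\item A maximal solution is shown not to reach a zero of $F$ in finite time, and is then continued (Theorem~2.6).
\end{enumerate}
After this, \cite{LJ} recovers $x(\cdot)$ from $v(\cdot)$ and treats the monotonicity of the residue for $p=1$ separately.

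Much of this work is needed because $\lambda=\|G(v)\|^{1-p}$ blows up at the zeros of $F$. Lemma~\ref{lem:field}(i) shows that the vector field itself has no singularity there, which removes stages 1, 2 and~4. The factorization in Lemma~\ref{lem:field}(ii) gives both bounds of stage~3 at once. The Browder--Minty theorem only takes the place of Minty's theorem, which the earlier proof needs to define $(I+\lambda F)^{-1}$.

\section{Discrete-Time Algorithms}\label{sec:algorithm}
As in~\cite{LJ}, we now take $\HCal=\br^d$.

\subsection{Algorithmic schemes}
After the dual variable $s_k=v_{k+1}-x_0$ is eliminated, both methods of~\cite{LJ} read
\begin{equation}\label{eq:update}
v_1=x_0,\qquad v_{k+1}=v_k-\lambda_kF(x_k),\qquad\lambda_k=\frac{\eta}{\|v_k-x_k\|^{p-1}}\qquad(k\ge1).
\end{equation}
They differ in how $x_k$ is obtained from $v_k$. Let $T_v(x)=\sum_{m=0}^{p-1}\frac1{m!}D^mF(v)[x-v]^m$ be the Taylor polynomial of $F$ at $v$.
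\begin{description}
\item[Algorithm 1 (high order).] Let $x_k$ be any solution of $T_{v_k}(x_k)=\frac{2L}{(p-1)!}\varphi(v_k-x_k)$. As in~\cite{LJ}, it is supplied by an oracle.
\item[Algorithm 2 (first order).] Let $x_k=v_k-\gamma\varphi^{-1}(F(v_k))$.
\item[Algorithm 3 (restart).] Given $y_j$, let $y_{j+1}$ be the output of one iteration of Algorithm~1 or~2 started at $x_0=y_j$.
\end{description}
After $k$ iterations, Algorithms~1 and~2 output a point of least residue among $x_0,\dots,x_k$. Each method stops if it finds a zero of $F$, and the bounds below are trivial from then on.

\subsection{Main results}
We recall the two smoothness classes of~\cite{LJ}. The second is modeled on~\cite{WMW}.

\begin{definition}
$F$ is \emph{$p$th-order Lipschitz continuous} if $D^{p-1}F$ is $L$-Lipschitz. It is \emph{$p$th-order strongly Lipschitz continuous} if, in addition, $\|D^mF(x)[F(x)]^m\|\le L\|F(x)\|^{m+1-m/p}$ for all $x$ and $1\le m\le p-1$.
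\end{definition}

\begin{theorem}\label{thm:high}
Let $F$ be $p$th-order Lipschitz continuous and $\frac{p!}{(12p-6)L}\le\eta\le\frac{p!}{(4p+2)L}$. Then, for all $k\ge1$, Algorithm~1 satisfies
\begin{equation}\label{eq:rate}
\min_{1\le i\le k}\|F(x_i)\|\le C\,(2R)^p\,k^{-p/2}
\end{equation}
with $C=(2p+1)L/p!$.
\end{theorem}

\begin{theorem}\label{thm:first}
Let $F$ be $p$th-order strongly Lipschitz continuous and put $c_p=\sum_{m=1}^p\frac1{m!}$. Let $0<\gamma<\min\{1,\frac1{2Lc_p}\}$ and $\frac{\gamma^p}{6-6\gamma Lc_p}\le\eta\le\frac{\gamma^p}{2+2\gamma Lc_p}$. Then, for all $k\ge1$, Algorithm~2 satisfies Eq.~\eqref{eq:rate} with $C=2/\gamma^p$.
\end{theorem}

\begin{theorem}\label{thm:local}
In the setting of Theorem~\ref{thm:high} or~\ref{thm:first}, let $F$ be $\mu$-strongly monotone and put $K=2^pC/\mu$. Then Algorithm~3 with the corresponding subroutine satisfies
\[
\|y_{j+1}-x^\star\|\le K\|y_j-x^\star\|^p\qquad\text{for all }j\ge0.
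\]
If $p\ge2$ and $\|y_0-x^\star\|\le\frac12K^{-1/(p-1)}$, then $\|y_j-x^\star\|\le K^{-1/(p-1)}2^{-p^j}$.
\end{theorem}

\begin{remark}
The proofs in~\cite{LJ} give Eq.~\eqref{eq:rate} with $\sqrt{12}\,R$ in place of $2R$, and Theorem~\ref{thm:local} with $4^p$ in place of $2^p$.
\end{remark}

\section{Discrete-Time Convergence Analysis}\label{sec:analysis}
Write $g_k=v_k-x_k$. Both algorithms solve a scaled version of Eq.~\eqref{eq:field} up to a relative error, and this is all that we use.

\begin{lemma}\label{lem:discrete}
Let $0\le b<a$ and $\frac1{6(a-b)}\le\eta\le\frac1a$. Suppose that the iterates in Eq.~\eqref{eq:update} satisfy
\begin{equation}\label{eq:error}
\|F(x_k)-a\varphi(g_k)\|\le b\|g_k\|^p\qquad\text{for all }k\ge1.
\end{equation}
Then Eq.~\eqref{eq:rate} holds with $C=a+b$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:error}, $\|F(x_k)\|\le(a+b)\|g_k\|^p$. In particular, $g_k\neq0$ until the method stops. Since $\lambda_k\varphi(g_k)=\eta g_k$,
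\begin{equation}\label{eq:contract}
\|v_{k+1}-x_k\|=\|g_k-\lambda_kF(x_k)\|\le(1-\eta a)\|g_k\|+\eta b\|g_k\|\le\tfrac56\|g_k\|.
\end{equation}
The function $u\mapsto\|u-x^\star\|^2-\|u-x_k\|^2$ is affine with gradient $2(x_k-x^\star)$. Since $\langle F(x_k),x_k-x^\star\rangle\ge0$, it does not increase from $v_k$ to $v_{k+1}$. Therefore
\begin{equation}\label{eq:descent}
\|v_k-x^\star\|^2-\|v_{k+1}-x^\star\|^2\ge\|g_k\|^2-\|v_{k+1}-x_k\|^2\ge\tfrac14\|g_k\|^2.
\end{equation}
Summing gives $\sum_{i=1}^k\|g_i\|^2\le4R^2$. Some $i\le k$ thus has $\|g_i\|\le2R/\sqrt k$, and then $\|F(x_i)\|\le(a+b)(2R/\sqrt k)^p$.
\end{proof}

\begin{remark}
Eq.~\eqref{eq:contract} is the HPE relative-error condition, and Eq.~\eqref{eq:descent} is the distance inequality of Solodov and Svaiter~\cite{SS}. In~\cite{LJ} the algorithms are set apart from large-step HPE because $\lambda_k$ is chosen after $x_k$. The order of these choices turns out to be irrelevant to the analysis. For any $0<\eta<2/(a+b)$, the same proof works with $|1-\eta a|+\eta b<1$ in place of $\frac56$, and only the constant in the rate changes.
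\end{remark}

It remains to check Eq.~\eqref{eq:error}. For both algorithms we use Taylor's bound $\|F(x)-T_v(x)\|\le\frac L{p!}\|x-v\|^p$.

\subsection{Proof of Theorem~\ref{thm:high}}
By the definition of $x_k$, Taylor's bound is exactly Eq.~\eqref{eq:error} with $a=2pL/p!$ and $b=L/p!$. The hypothesis on $\eta$ reads $\frac1{6(a-b)}\le\eta\le\frac1{2(a+b)}$, so Lemma~\ref{lem:discrete} applies. \qed

\subsection{Proof of Theorem~\ref{thm:first}}
Put $a=\gamma^{-p}$, $b=\gamma Lc_p\,a<a/2$ and $w=F(v_k)$. If $w=0$, then $x_k=v_k$ and Eq.~\eqref{eq:error} is trivial. Otherwise $g_k=\gamma\|w\|^{1/p-1}w$ and $w=a\varphi(g_k)$. Strong Lipschitz continuity gives $\|D^mF(v_k)[g_k]^m\|\le L\gamma^m\|w\|$ for $1\le m\le p-1$, and $\|g_k\|^p=\gamma^p\|w\|$. By Taylor's bound and $\gamma<1$,
\[
\|F(x_k)-w\|\le L\|w\|\sum_{m=1}^p\frac{\gamma^m}{m!}\le\gamma Lc_p\|w\|=b\|g_k\|^p.
\]
This is Eq.~\eqref{eq:error}. The hypothesis on $\eta$ again reads $\frac1{6(a-b)}\le\eta\le\frac1{2(a+b)}$, so Lemma~\ref{lem:discrete} applies, and $a+b\le2/\gamma^p$. \qed

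\subsection{Proof of Theorem~\ref{thm:local}}
Strong monotonicity and Eq.~\eqref{eq:rate} with $k=1$ and $x_0=y_j$ give
\[
\mu\|y_{j+1}-x^\star\|\le\|F(y_{j+1})\|\le2^pC\|y_j-x^\star\|^p.
\]
For $p\ge2$, the numbers $e_j=K^{1/(p-1)}\|y_j-x^\star\|$ therefore satisfy $e_{j+1}\le e_j^p$. If $e_0\le\frac12$, then $e_j\le2^{-p^j}$. \qed

\section{Conclusions}\label{sec:conclusions}
The results of~\cite{LJ} all follow from the equation $F(x)=\varphi(v-x)$. Solved exactly, it defines a globally Lipschitz vector field whose norm does not increase along the flow. Solved up to a relative error, it makes the explicit update an HPE step. In both cases the squared distance from $v$ to a solution decreases at a rate at least proportional to $\|v-x\|^2$, and this gives the exponent $p/2$. The discrete bounds, like those of~\cite{LJ}, concern the best iterate. It would be interesting to know whether an inexact form of Lemma~\ref{lem:field}(ii) yields the same rate for the last iterate of Algorithms~1 and~2.

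\begin{thebibliography}{99}\small
\bibitem{ABJS} D.~Adil, B.~Bullins, A.~Jambulapati and S.~Sachdeva. Optimal methods for higher-order smooth monotone variational inequalities. arXiv:2205.06167, 2022.
\bibitem{AMS} H.~Attouch, M.~Marques Alves and B.~F.~Svaiter. A dynamic approach to a proximal-Newton method for monotone inclusions in Hilbert spaces, with complexity $O(1/n^2)$. arXiv:1502.04286, 2015.
\bibitem{Browder} F.~E.~Browder. Nonlinear elliptic boundary value problems. \emph{Bull. Amer. Math. Soc.}, 69:862--874, 1963.
\bibitem{GG} J.~Gao and X.~Geng. High-order proximal point algorithm for the monotone variational inequality problem and its application. arXiv:2308.07689, 2023.
\bibitem{JY} R.~Jiang and T.~Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
\bibitem{KZA} A.~Kabgani, M.~Zamani and M.~Ahookhosh. Difference-of-convex optimization via inexact smoothing descent methods: Difference of high-order Moreau envelopes. arXiv:2606.30991, 2026.
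\bibitem{Kovalev} L.~V.~Kovalev. Quasiconformal geometry of monotone mappings. \emph{J. London Math. Soc.}, 75:391--408, 2007.
\bibitem{LP} E.~Laude and P.~Patrinos. Anisotropic proximal point algorithm. arXiv:2312.09834, 2023.
\bibitem{LJ} T.~Lin and M.~I.~Jordan. A continuous-time perspective on global acceleration for monotone equation problems. arXiv:2206.04770, 2022.
\bibitem{Perseus} T.~Lin and M.~I.~Jordan. Perseus: A simple and optimal high-order method for variational inequalities. arXiv:2205.03202, 2022.
\bibitem{LJ23} T.~Lin and M.~I.~Jordan. Monotone inclusions, acceleration, and closed-loop control. \emph{Math. Oper. Res.}, 48, 2023. Statement numbers refer to arXiv:2111.08093, version of November 2022.
\bibitem{Minty} G.~J.~Minty. On a ``monotonicity'' method for the solution of nonlinear equations in Banach spaces. \emph{Proc. Natl. Acad. Sci. USA}, 50:1038--1041, 1963.
\bibitem{MS} R.~D.~C.~Monteiro and B.~F.~Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. \emph{SIAM J. Optim.}, 22:914--935, 2012.
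\bibitem{Nesterov} Y.~Nesterov. High-order reduced-gradient methods for composite variational inequalities. arXiv:2311.15154, 2023.
\bibitem{Opial} Z.~Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.}, 73:591--597, 1967.
\bibitem{SS} M.~V.~Solodov and B.~F.~Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.
\bibitem{VB} A.~Vyas and B.~Bullins. Beyond first-order methods for non-convex non-concave min-max optimization. arXiv:2304.08389, 2023.
\bibitem{WMW} A.~C.~Wilson, L.~Mackey and A.~Wibisono. Accelerating rescaled gradient descent: Fast optimization of smooth functions. In \emph{NeurIPS}, 2019.
\bibitem{ZWZ} H.~Zhang, W.~Wu, C.~Zhang, C.~Fang, H.~Li and Z.~Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
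\bibitem{ZCP} X.~Zhang, L.~Chen, L.~Pan, C.~Liu, J.~Yang and J.~Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
\end{thebibliography}

\end{document}
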